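# Generic convergence of full and truncated backpropagation for the unrolled primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Brauer and Lorenz derived a limit formula for the gradient of the unrolled Chambolle-Pock algorithm with respect to its linear operator, assuming that the backpropagated vectors decay geometrically. We prove this decay. For fixed data and convex functions with path differentiable proximal operators, it holds for almost every operator whose coupling term is nonzero at a saddle point. Full and truncated backpropagation then converge to the true gradient of the bilevel objective. Strong convexity, uniqueness and strict complementarity are not assumed. For semialgebraic functions the convergence is geometric, and for random operators we bound the decay rate explicitly. Generic differentiability of the solution and linear convergence of the forward pass hold for arbitrary convex functions.**

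***Index Terms*—unrolling, bilevel optimization, primal-dual algorithm, nonsmooth differentiation, genericity**

## I. Introduction

We study the learning of a matrix $K\in\mathbb R^{k\times n}$ in the reconstruction model

$$\hat y(K)\in\operatorname*{argmin}_{y\in\mathbb R^n}\;F(Ky)+G(y-x).\tag{1}$$

The observation $x$ is fixed, and $F,G$ are proper, convex and lower semi-continuous with values in $\mathbb R\cup\{\infty\}$. A training sample contributes $\mathcal L(K)=\ell(\hat y(K))$ to the bilevel objective, where the loss $\ell$ is continuously differentiable.

Put $g=G(\cdot-x)$. Let $Z(K)$ be the convex set of saddle points, that is, of pairs $w=(y,\psi)$ with

$$-K^\top\psi\in\partial g(y),\qquad Ky\in\partial F^*(\psi).\tag{2}$$

If $Z(K)\ne\emptyset$, its primal components are exactly the solutions of (1). We work with the sets

$$\begin{aligned}\mathcal K&=\{K:\ \langle\psi,Ky\rangle\neq0\text{ for some }(y,\psi)\in Z(K)\},\\ \mathcal K_0&=\{K:\ y\ne0\text{ and }\psi\neq0\text{ for some }(y,\psi)\in Z(K)\}\supseteq\mathcal K.\end{aligned}$$

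Suppose that a saddle point exists. Then $K\in\mathcal K$ if $F(K\hat y)>F(0)$, because $\langle\psi,Ky\rangle\ge F(Ky)-F(0)$. Also, $K\in\mathcal K_0$ unless the optimal value equals one of its trivial bounds $\inf F+\inf G$ and $F(0)+G(-x)$.

### A. Algorithm unrolling

Unrolling replaces $\hat y(K)$ by the iterate $y^L$ of the Chambolle-Pock algorithm. Starting from $y^0=\bar y^0=x$ and $\psi^0=0$, it computes

$$\begin{aligned}z_D^{l+1}&=\psi^l+\sigma K\bar y^l,&\psi^{l+1}&=\operatorname{prox}_{\sigma F^*}(z_D^{l+1}),\\ z_P^{l+1}&=y^l-\tau K^\top\psi^{l+1},&y^{l+1}&=\operatorname{prox}_{\tau g}(z_P^{l+1}),\qquad\bar y^{l+1}=2y^{l+1}-y^l.\end{aligned}\tag{3}$$

Step sizes $\sigma,\tau>0$ are *admissible* if $\sigma\tau\|K\|^2<1$. In that case the iterates converge to a saddle point $w^*=(y^*,\psi^*)$ whenever one exists [2, Thm. 1].

For $z=(z_P,z_D)$ let $\mathcal J(z)=\partial\operatorname{prox}_{\tau g}(z_P)\times\partial\operatorname{prox}_{\sigma F^*}(z_D)$ be the product of the Clarke Jacobians. This map is upper semi-continuous with compact values. Its matrices are symmetric with spectrum in $[0,1]$. Backpropagation selects any $(A_l,B_l)\in\mathcal J(z_P^l,z_D^l)$ and computes, for $l=L,\dots,1$,

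$$\delta_P^l=A_l\big(\delta_P^{l+1}+\sigma K^\top(2\delta_D^{l+1}-\delta_D^{l+2})\big),\qquad\delta_D^l=B_l\big(\delta_D^{l+1}-\tau K\delta_P^l\big),\tag{4}$$

where $\delta_P^{L+1}=\nabla\ell(y^L)$ and $\delta_D^{L+1}=\delta_D^{L+2}=0$. These vectors also depend on $L$. The resulting gradient is [1, Lemma 1]

$$\Gamma^L=\sum_{l=1}^L\sigma\delta_D^l(\bar y^{l-1})^\top-\tau\psi^l(\delta_P^l)^\top.\tag{5}$$

The truncated gradient $\Gamma^{L,b}$ of [1] keeps only the terms with $l>L-b$. It uses $A_L,B_L,y^L,\psi^L$ in place of $A_l,B_l,\bar y^{l-1},\psi^l$, so its memory requirement is independent of $L$.

Two standard regularity conditions will appear.

- **(P)** The maps $P=\operatorname{prox}_F$ and $P=\operatorname{prox}_G$ are *path differentiable* [3]. This means that along each locally Lipschitz curve $\gamma$, for almost every $t$, we have $(P\circ\gamma)'(t)=A\gamma'(t)$ for all $A\in\partial P(\gamma(t))$.
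- **(D)** $F$ and $G$ are definable in an o-minimal structure on the real field [4], for example semialgebraic.

Condition (D) implies (P) [3].

### B. Previous work and contribution

The main theorem of Brauer and Lorenz [1, Thm. 2] assumes that there are $c\ge0$ and $\kappa<1$ with

$$\|\delta_P^l\|,\ \|\delta_D^l\|\le c\kappa^{L-l}\qquad\text{for all }1\le l\le L.\tag{6}$$

It concludes that

$$\lim_{L\to\infty}\Gamma^L=\sigma\Delta_D(y^*)^\top-\tau\psi^*\Delta_P^\top,\tag{7}$$

where $\Delta_P,\Delta_D$ are the limits of $\sum_l\delta_P^l$ and $\sum_l\delta_D^l$. Hypothesis (6) is not verified there for any model, and the limit is not identified with $\nabla\mathcal L(K)$. Moreover, (6) only makes these sums bounded. Section III-B shows that the limit can fail to exist under (6).

Convergence of differentiated iterations is usually obtained from a contraction hypothesis [5]–[7]. In the nonsmooth case, Bolte, Pauwels and Vaiter [8] prove convergence at almost every parameter when the generalized Jacobians are uniformly contractive. An adjoint formula of the type (7) appears in [9]. Its analysis in [10], [11] requires $G$ and $F^*$ to be strongly convex with $C^{2,\alpha}$ conjugates, and the nonsmooth primal-dual result of [12] retains strong convexity. Mehmood and Ochs [13] treat forward-backward splitting under partial smoothness and nondegeneracy. Liu, Chow and Wu Fung [14] prove consistency of truncated primal-dual differentiation for mean-field games under local strong convexity and strict complementarity.

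Regularity is known to be generic under arbitrary additive perturbations of the optimality conditions [15], [16]. In (1), however, only $K$ varies. Replacing $K$ by $K+H$ perturbs (2) by

$$S_Hw:=(H^\top\psi,\,-Hy),$$

which is always orthogonal to $w$. This missing direction matters: the solution can be a nowhere differentiable function of $K$ (Section III-C).

Our contributions are the following.

1. For arbitrary $F,G,x$ and almost every $K\in\mathcal K$, the saddle point is unique and differentiable in $K$, and (3) converges linearly.
2. Under (P), hypothesis (6) holds for almost every $K\in\mathcal K$, and $\Gamma^L$ and $\Gamma^{L,b}$ converge to $\nabla\mathcal L(K)$. Under (D) this extends to $\mathcal K_0$, with geometric rates.
3. For random $K$, we bound $1/(1-\kappa)$ by an explicit polynomial. The functions $F$ and $G$ enter only through one number computed from the saddle point.

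The first two statements form Theorem 4, and the third is Theorem 5. A smoothed analysis of forward iterations for matrix games is given in [17].

We borrow the use of Minty's parametrization and the area formula from [15], [18], and a Fubini argument from [3]. The proximal point form of (3) is due to [19]. That (4) is again a primal-dual iteration was observed in [1] for the dequantization model.

## II. Theoretical analysis

Throughout, $C$ denotes constants that do not depend on $l$, $L$, $b$ or the selected Jacobians. Let $w\in Z(K)$, $w'\in Z(K+H)$ and $(a,d)=w'-w$. Monotonicity of $\partial g$ and $\partial F^*$ gives

$$-\langle d,Hy'\rangle\le\langle d,Ka\rangle\le-\langle\psi',Ha\rangle,\tag{8}$$

and hence

$$\langle H,\psi'y^\top-\psi y'^\top\rangle\ge0.\tag{9}$$

We call $K$ *regular* if there are $w^*\in Z(K)$ with $y^*\ne0$, $\psi^*\neq0$ and a linear map $H\mapsto\dot w[H]=(\dot y,\dot\psi)$ with the following property. For every $H$ there exist $K_t$ and $w_t\in Z(K_t)$ such that

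$$K_t=K+tH+o(t),\qquad w_t=w^*+t\dot w[H]+o(t)\qquad(t\downarrow0).\tag{10}$$

The corresponding variations of the subgradients in (2) are

$$\dot p=-K^\top\dot\psi-H^\top\psi^*,\qquad\dot q=K\dot y+Hy^*.$$

**Lemma 1.** *Let $K$ be regular. Then $Z(K)=\{w^*\}$. For small $H$, the set $Z(K+H)$ is nonempty, and its elements equal $w^*+\dot w[H]+o(\|H\|)$ uniformly. Moreover, $\|\dot w[H]\|\le C\|S_Hw^*\|$. For admissible step sizes there is $\rho\in(0,1)$ with $\|(y^l,\psi^l)-w^*\|\le C\rho^l$.*

*Proof.* The operator $T(w)=\partial g(y)\times\partial F^*(\psi)+S_Kw$ is maximal monotone with zero set $Z(K)$. We claim that if

$$t_j\downarrow0,\qquad r_j\in T(w_j),\qquad(w_j-w^*)/t_j\to u,\qquad r_j/t_j\to-S_{H_0}w^*,$$

then $u=\dot w[H_0]$.

Write $(a,d)=u-\dot w[H_0]$ and fix $H$. The inclusion $r_j\in T(w_j)$ and the saddle points (10) for the directions $H_0$ and $H_0+H$ at $t=t_j$ give three points on the graph of $\partial g$. They also give three points on the graph of $\partial F^*$. Subtract the point belonging to $H_0$, divide by $t_j$ and pass to the limit. These operations preserve cyclic monotonicity. Thus both sets

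$$\{(0,0),(a,-K^\top d),(\dot y,\dot p)\},\qquad\{(0,0),(d,Ka),(\dot\psi,\dot q)\}$$

are cyclically monotone, with dotted quantities evaluated at $H$.

Comparing the first two points of each set yields $\langle d,Ka\rangle=0$. The two cycles of length three in the first set then give

$$-\langle d,K\dot y\rangle\le\langle\dot p,\dot y\rangle,\qquad\langle a,\dot p\rangle\le\langle\dot p,\dot y\rangle.$$

The left sides are linear in $H$ and the right sides are quadratic, so the left sides vanish. In the same way, $\langle Ka,\dot\psi\rangle=\langle d,\dot q\rangle=0$. Inserting $\dot p$ and $\dot q$ gives $\langle\psi^*,Ha\rangle=\langle d,Hy^*\rangle=0$ for all $H$. Hence $a=0$ and $d=0$, which proves the claim.

It follows that there is a closed ball $\mathbb B$ centered at $w^*$ with

$$\|w-w^*\|\le C\|r\|\qquad\text{for }w\in\mathbb B,\ r\in T(w).\tag{11}$$

Otherwise the claim would fail with $H_0=0$ and $t_j=\|w_j-w^*\|$. Since $Z(K)$ is convex, $Z(K)=\{w^*\}$.

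Let $N_{\mathbb B}$ be the normal cone operator. The operator $T+S_H+N_{\mathbb B}$ is maximal monotone with bounded domain, so it has a zero $w$ [21]. Thus $r=-S_Hw-\lambda(w-w^*)\in T(w)$ for some $\lambda\ge0$, with $\lambda=0$ if $w$ is interior to $\mathbb B$. From $\langle r,w-w^*\rangle\ge0$ we get $\|r\|\le2\|S_Hw\|$. For small $H$, (11) shows that $w$ is interior, so $w\in Z(K+H)$.

By (11) and convexity, every $w\in Z(K+H)$ then lies in $\mathbb B$ and satisfies $\|w-w^*\|\le C\|S_Hw\|$. Apply the claim to convergent subsequences of difference quotients, with $t_j=\|H_j\|$ and $r_j=-S_{H_j}w_j$. This gives the uniform expansion and the bound on $\dot w$.

Finally, consider the positive definite matrices

$$M_\pm=\begin{pmatrix}I/\tau&\pm K^\top\\ \pm K&I/\sigma\end{pmatrix}.$$

The points $w^l=(y^l,\psi^{l+1})$ converge to $w^*$ and satisfy $M_-(w^l-w^{l+1})\in T(w^{l+1})$. Monotonicity yields

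$$\|w^{l+1}-w^*\|_{M_-}^2+\|w^l-w^{l+1}\|_{M_-}^2\le\|w^l-w^*\|_{M_-}^2.$$

By (11), the second term eventually dominates a fixed positive multiple of the first. Linear convergence follows, as in [20]. □

Next we measure how well the Jacobians in (4) reproduce the true variations. For regular $K$, put $z^*=(y^*-\tau K^\top\psi^*,\ \psi^*+\sigma Ky^*)$ and

$$E(A,B)=\max_{\|H\|\le1}\Big(\|A(\dot y+\tau\dot p)-\dot y\|+\|B(\dot\psi+\sigma\dot q)-\dot\psi\|\Big),$$

$$\varepsilon(t)=\sup\{E(A,B):(A,B)\in\mathcal J(z),\ \|z-z^*\|<t\}.$$

By upper semi-continuity, $\varepsilon(t)\to0$ as $t\downarrow0$ if and only if $E=0$ on $\mathcal J(z^*)$.

**Lemma 2.** *Almost every $K\in\mathcal K$ is regular. Under (P), almost every $K\in\mathcal K$ also satisfies $\varepsilon(t)\to0$ for all $\sigma,\tau>0$. Under (D), every $K\in\mathcal K_0$ outside a definable set of dimension less than $kn$ is regular and satisfies $\varepsilon(t)=O(t)$ for all $\sigma,\tau>0$.*

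*Proof. Step 1: regularity.* Let $W=\{(K,w):w\in Z(K),\ \langle\psi,Ky\rangle\ne0\}$ and fix $(K_0,w_0)\in W$. We show that the linear map

$$(K,w)\mapsto K+\psi y_0^\top-\psi_0y^\top\in\mathbb R^{k\times n}$$

is bi-Lipschitz on a neighborhood of $(K_0,w_0)$ in $W$. If it were not, normalized differences of points of $W$ tending to $(K_0,w_0)$ would have a limit $(H,a,d)\neq0$ with

$$H=-(dy_0^\top-\psi_0a^\top).$$

This limit satisfies (8) with $K_0,y_0,\psi_0$ in place of $K,y',\psi'$. The outer inequality reads $\langle H,dy_0^\top-\psi_0a^\top\rangle\ge0$, so $H=0$. Hence $dy_0^\top=\psi_0a^\top$, which means $(a,d)=sw_0$ for some $s$. Now (8) gives $s^2\langle\psi_0,K_0y_0\rangle=0$. Thus $s=0$, a contradiction.

By Lipschitz extension, $W$ is therefore covered by the images of countably many Lipschitz maps $(f,h):\mathbb R^{kn}\to\mathbb R^{k\times n}\times\mathbb R^{n+k}$. The points where $f$ has no invertible derivative have a null image under $f$. The remaining points form countably many sets on which $f$ is bi-Lipschitz [22, 3.2.2–3.2.3]. Extend $h\circ f^{-1}$ from the image of each such set. We obtain Lipschitz maps $\omega_i=(\omega_i^y,\omega_i^\psi)$ such that the closed sets

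$$X_i=\{K:\omega_i(K)\in Z(K)\}$$

have the following property: for almost every $K\in\mathcal K$ there is an $i$ with $K\in X_i$ and $(K,\omega_i(K))\in W$.

Almost every $K\in X_i$ is a density point of $X_i$ at which $\omega_i$ is differentiable. There $\operatorname{dist}(K+tH,X_i)=o(t)$, so (10) holds with $\dot w=D\omega_i(K)$.

*Step 2: reduction to $\sigma=\tau=1$.* Since $E$ is convex and continuous, only ordinary Jacobians matter in the definition of $\varepsilon$. The map $y+\tau p\mapsto y+p$, where $p\in\partial g(y)$, is a bi-Lipschitz bijection of $\mathbb R^n$. If $\operatorname{prox}_{\tau g}$ has Jacobian $A$ at $y+\tau p$, this map has the invertible Jacobian $V=A+(I-A)/\tau$ there. Then $\operatorname{prox}_g$ has Jacobian $AV^{-1}$ at $y+p$, and

$$A(\dot y+\tau\dot p)-\dot y=\tau V\big(AV^{-1}(\dot y+\dot p)-\dot y\big).$$

The same applies to $F^*$. Hence $\varepsilon(t)\le C\varepsilon_1(Ct)$, where $\varepsilon_1$ belongs to $\sigma=\tau=1$.

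*Step 3: condition (P).* The map $\zeta_i(K)=\omega_i^y(K)-K^\top\omega_i^\psi(K)$ is locally Lipschitz. Apply (P) along lines parallel to the coordinate axes and use Fubini's theorem. The sets involved are measurable by upper semi-continuity. For almost every $K$ we obtain

$$D(\operatorname{prox}_g\circ\,\zeta_i)(K)=A\,D\zeta_i(K)\qquad\text{for all }A\in\partial\operatorname{prox}_g(\zeta_i(K)).$$

On $X_i$ we have $\operatorname{prox}_g\circ\,\zeta_i=\omega_i^y$, so their derivatives agree almost everywhere on $X_i$. This gives $A(\dot y+\dot p)=\dot y$. The argument for $\operatorname{prox}_{F^*}=I-\operatorname{prox}_F$ is the same.

*Step 4: condition (D).* We use the projection formula of Bianchi, Hachem and Schechtman [23, Thm. 1]. For a definable locally Lipschitz function $f$, there is a finite partition of the space into definable $C^2$ manifolds $Y$, on each of which $f$ is $C^2$, with the following property. For each $z\in Y$,

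$$|\langle\nabla f(z'),h\rangle-D(f|_Y)(z)h|\le C\|z'-z\|\,\|h\|$$

for all $h$ tangent to $Y$ at $z$ and all differentiability points $z'$ near $z$. For $z'\in Y$ this follows directly from $C^2$ smoothness. Apply the result to every component of $\operatorname{prox}_g$ and $\operatorname{prox}_{F^*}$.

Choose a definable selection $(y(K),\psi(K))\in Z(K)$ on $\mathcal K_0$ with both parts nonzero. By cell decomposition [4], we can remove a definable set of dimension less than $kn$ so that:

- the remaining set is open and the selection is $C^1$ on it;
- $y-K^\top\psi$ and $\psi+Ky$ locally stay in one manifold of each partition.

The remaining $K$ are regular, and $\dot y+\dot p$ and $\dot\psi+\dot q$ are tangent to these manifolds. Differentiating $y=\operatorname{prox}_g(y-K^\top\psi)$ and $\psi=\operatorname{prox}_{F^*}(\psi+Ky)$ identifies the tangential derivatives as $\dot y$ and $\dot\psi$. Thus $\varepsilon_1(t)=O(t)$. □

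We turn to the backward pass. Fix admissible step sizes and write $M=M_+$. For symmetric $A,B$ with spectra in $[0,1]$, define the linear map $U(A,B):v=(a,d)\mapsto v^+=(a^+,d^+)$ by

$$u_D=d+\sigma Ka,\quad d^+=Bu_D,\qquad u_P=a-\tau K^\top(2d^+-d),\quad a^+=Au_P.\tag{12}$$

**Lemma 3.** *With $r=M(v-v^+)$, we have*

$$\|v^+\|_M^2+\|v-v^+\|_M^2\le\|v\|_M^2,\qquad|\langle d^+,Ka^+\rangle|\le\|r\|\,\|v^+\|.\tag{13}$$

*Let $K$ be regular and put $\Phi(a,d)=-d(y^*)^\top-\psi^*a^\top$. Then*

$$\big|\langle\Phi v^+,H\rangle-\langle r,(\dot y,-\dot\psi)\rangle\big|\le C\,E(A,B)\,\|v\|\,\|H\|.\tag{14}$$

*If $E(A,B)=0$, then $\|U(A,B)\|_M<1$.*

*Proof.* The components of $r$ are

$$r_P=(u_P-a^+)/\tau+K^\top d^+,\qquad r_D=(u_D-d^+)/\sigma-Ka^+.$$

Since $A(I-A)$ and $B(I-B)$ are positive semi-definite,

$$-\langle r_D,d^+\rangle\le\langle d^+,Ka^+\rangle\le\langle r_P,a^+\rangle.$$

This gives $\langle r,v^+\rangle\ge0$ and both parts of (13). By symmetry of $A$ and $B$,

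$$\begin{aligned}\tau^{-1}\langle u_P,A(\dot y+\tau\dot p)-\dot y\rangle&=\langle a^+,\dot p\rangle-\langle r_P,\dot y\rangle+\langle d^+,K\dot y\rangle,\\ \sigma^{-1}\langle u_D,B(\dot\psi+\sigma\dot q)-\dot\psi\rangle&=\langle d^+,\dot q\rangle-\langle r_D,\dot\psi\rangle-\langle Ka^+,\dot\psi\rangle.\end{aligned}$$

The difference of the right sides is $\langle\Phi v^+,H\rangle-\langle r,(\dot y,-\dot\psi)\rangle$, which proves (14).

Now let $E(A,B)=0$ and $\|v^+\|_M=\|v\|_M$. By (13), $v^+=v$, $r=0$ and $\langle d,Ka\rangle=0$. Thus $\langle u_P,A(I-A)u_P\rangle=\langle u_D,B(I-B)u_D\rangle=0$. It follows that $Aa=a$ and $BKa=0$, so $(a,0)$ is a fixed point of $U$. By linearity, so is $(0,d)$. By (14), every fixed point lies in $\ker\Phi$. Hence $\psi^*a^\top=0$ and $d(y^*)^\top=0$, that is, $v=0$. □

**Theorem 4.** *For any $F$, $G$ and $x$ there is a Lebesgue null set $\mathcal N$ such that the following holds for all $K\in\mathcal K\setminus\mathcal N$, all admissible step sizes and all $C^1$ losses.*

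*(a) The saddle point is unique, and (3) converges to it linearly. Problem (1) is solvable near $K$, and $\mathcal L$ is differentiable at $K$ for any choice of solutions.*

*If (P) holds, then for every selection of Jacobians we also have:*

*(b) $\kappa_*:=\max_{(A,B)\in\mathcal J(z^*)}\|U(A,B)\|_M<1$, and (6) holds for each $\kappa\in(\kappa_*,1)$.*

*(c) For such $\kappa$ there is a sequence $e_L\to0$ with*

$$\|\Gamma^L-\nabla\mathcal L(K)\|\le e_L,\qquad\|\Gamma^{L,b}-\nabla\mathcal L(K)\|\le C\kappa^b+e_L\qquad(1\le b\le L).$$

*(d) Run (4) indefinitely with any fixed $(A,B)\in\mathcal J(z^*)$, starting from $\nabla\ell(y^*)$. The sums $\Delta_P,\Delta_D$ of the generated vectors satisfy*

$$\nabla\mathcal L(K)=\sigma\Delta_D(y^*)^\top-\tau\psi^*\Delta_P^\top.$$

*If (D) holds, then (a)–(d) hold on $\mathcal K_0\setminus\mathcal N$, and $\mathcal N$ can be taken nowhere dense. If in addition $\nabla\ell$ is locally Lipschitz, then $e_L=O(\lambda^L)$ for some $\lambda<1$.*

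*Proof.* Take $\mathcal N$ from Lemma 2. Part (a) follows from Lemma 1.

For (b), Lemma 3 and compactness give $\kappa_*<1$. Set $B_{L+1}=B_L$ and

$$v^{L+1}=M^{-1}(\nabla\ell(y^L),0),\qquad v^l=(\tau\delta_P^l,\,-\sigma\delta_D^{l+1})\quad(1\le l\le L).$$

Then $v^l=U(A_l,B_{l+1})v^{l+1}$. For $l<L$ this restates (4). For $l=L$ it holds because $v^{L+1}$ gives $u_D=0$ and $u_P=\tau\nabla\ell(y^L)$ in (12).

By (13), each factor has $M$-norm at most one. By upper semi-continuity, there is an $l_0$, independent of $L$ and of the selection, such that the factors with $l\ge l_0$ have norm at most $\kappa$. Hence $\|v^l\|\le C\kappa^{L-l}$. Since (4) gives $\|\delta_D^l\|\le C\|v^l\|$, we obtain (6).

For (c), sum (14) over the steps $v^{l+1}\mapsto v^l$ with $s\le l\le L$. The residuals telescope to $(\nabla\ell(y^L),0)-Mv^s$. Since $\langle\nabla\mathcal L(K),H\rangle=\langle\nabla\ell(y^*),\dot y\rangle$, we get

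$$\Big\|\sum_{l=s}^L\Phi v^l-\nabla\mathcal L(K)\Big\|\le C\Big(\|\nabla\ell(y^L)-\nabla\ell(y^*)\|+\|v^s\|+\sum_{l=s}^LE(A_l,B_{l+1})\|v^{l+1}\|\Big).\tag{15}$$

Here $E(A_l,B_{l+1})\le\varepsilon(C\rho^l)$ and $\Phi v^l=\sigma\delta_D^{l+1}(y^*)^\top-\tau\psi^*(\delta_P^l)^\top$. Comparison with (5) shows

$$\Big\|\Gamma^L-\sum_{l=1}^L\Phi v^l\Big\|\le C\|\delta_D^1\|+C\sum_{l=1}^L\kappa^{L-l}\rho^l.$$

The first estimate in (c) therefore holds with

$$e_L=C\|\nabla\ell(y^L)-\nabla\ell(y^*)\|+C\sum_{l=1}^L\kappa^{L-l}\big(\rho^l+\varepsilon(C\rho^l)\big).$$

The sum is the convolution of a summable sequence with a null sequence, so $e_L\to0$. If $\varepsilon(t)=O(t)$ and $\nabla\ell$ is locally Lipschitz, then $e_L=O(\lambda^L)$ for each $\lambda>\max(\kappa,\rho)$.

In the truncated scheme, all factors equal $U(A_L,B_L)$, which has norm at most $\kappa$ for $L\ge l_0$. Apply (15) with $s=L-b+1$. Now $\|v^s\|\le C\kappa^b$, and the last sum is at most $C\varepsilon(C\rho^L)$. Also, $\Gamma^{L,b}$ differs from $\sum_{l=s}^L\Phi v^l$ by at most $C(\|\delta_D^s\|+\rho^L)$. This proves the second estimate, after enlarging $C$ to cover $L<l_0$.

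For (d), use the same computation with $E(A,B)=0$ and initial vector $\nabla\ell(y^*)$, and let $b\to\infty$. □

If $\mathcal J(z^*)$ is a singleton, dominated convergence shows that the sums in (d) are the limits in (7). The theorem does not require this: the Jacobians along the iterates need not converge.

The truncation depth needed for a given accuracy is governed by $\kappa_*$. To estimate it, let

$$\chi=\frac{\|K\|\,\|w^*\|^2}{|\langle\psi^*,Ky^*\rangle|}\ \ge 2.$$

This number is determined by the limit of the forward pass and contains no second-order information on $F$ or $G$.

**Theorem 5.** *Assume (P). Let the entries of $K$ be independent with densities bounded by $\phi$, and let $0<\delta<1$. With probability at least $1-\delta$, either $K\notin\mathcal K$ or, for all admissible step sizes,*

$$\frac1{1-\kappa_*^2}\le1+\Big(\frac1\sigma+\frac1\tau\Big)^2\Lambda^2,\qquad\Lambda=\frac{2\chi^2}{\|K\|}+\frac{29\,\chi^4\phi\,kn\max(k,n)}{\delta}.\tag{16}$$

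*Proof.* By Step 1 of Lemma 2, there is a Borel set $\Omega\subseteq\mathcal K\setminus\mathcal N$ of full measure in $\mathcal K$ that splits into countably many Borel pieces. On each piece, $w^*$ and $\dot w$ agree with a Lipschitz map and its derivative.

Let $K\in\Omega$, and let $\Pi$ be the orthogonal projection onto $(w^*)^\perp$. The adjoint of $H\mapsto S_Hw^*$ sends $(a,d)$ to $\psi^*a^\top-d(y^*)^\top$. For $(a,d)\perp w^*$, the squared Frobenius norm of this matrix is

$$\|\psi^*\|^2\|a\|^2+\|y^*\|^2\|d\|^2+2\langle a,y^*\rangle^2\ge\chi^{-2}\|w^*\|^2\|(a,d)\|^2.\tag{17}$$

Thus $H\mapsto S_Hw^*$ maps onto $(w^*)^\perp$. By Lemma 1, we can write $\dot w[H]=-RS_Hw^*$ with a linear map $R$ defined on $(w^*)^\perp$. Passing to the limit in (8) gives, for $\xi=S_Hw^*$,

$$\langle\xi,R\xi\rangle\ge0,\qquad|\langle\dot\psi,K\dot y\rangle|\le\|\xi\|\,\|\dot w[H]\|.\tag{18}$$

*Step 1: a probabilistic bound on $\Pi R$.* For a position $\alpha=(i,j)$, let $\xi_\alpha=S_Hw^*$, where $H$ is the matrix unit at $\alpha$. Then $\|\xi_\alpha\|^2=(y_j^*)^2+(\psi_i^*)^2$. Put

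$$\nu_{\alpha\beta}=\frac{\langle\xi_\alpha,R\xi_\beta\rangle}{\|\xi_\alpha\|\,\|\xi_\beta\|},$$

with $\nu_{\alpha\beta}=0$ if the denominator vanishes or $K\notin\Omega$. Let $\vartheta_\alpha\in[0,2\pi)$ be the polar angle of $(y_j^*,\psi_i^*)$. A smooth branch of this angle has derivative $\nu_{\alpha\beta}\|\xi_\beta\|/\|\xi_\alpha\|$ with respect to $K_\beta$. The Jacobian of the angles therefore has the same principal minors as $\nu$.

Let $J$ consist of one or two positions, and fix all entries of $K$ outside $J$. Divide the $K\in\Omega$ with $\xi_\alpha\ne0$ for all $\alpha\in J$ into $2^{|J|}$ classes, according to which of these $\vartheta_\alpha$ are less than $\pi$. For $K,K'$ in one class, (9) reads

$$\sum_{\alpha\in J}(K'_\alpha-K_\alpha)\,\|\xi_\alpha\|\,\|\xi'_\alpha\|\sin(\vartheta'_\alpha-\vartheta_\alpha)\ge0,\qquad|\vartheta'_\alpha-\vartheta_\alpha|<\pi.$$

Hence $K_J\mapsto tK_J+\vartheta_J$ is injective on the class for each $t>0$. Indeed, equal images of distinct points would make the sum negative.

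By the area formula, the absolute Jacobian determinant of this map has integral at most $(\pi+2ts)^{|J|}$ over the part of the class in $[-s,s]^J$. Let $t\downarrow0$ using Fatou's lemma, and then let $s\to\infty$. Summing over the classes and integrating over the other entries gives

$$\mathbb E\,|\det(\nu_{\alpha\beta})_{\alpha,\beta\in J}|\le(2\pi\phi)^{|J|}.$$

By (18), the symmetric part of $\nu$ is positive semi-definite. Its entries are thus bounded by $\max_\alpha\nu_{\alpha\alpha}$. The square of each entry of the skew part is bounded by the corresponding $2\times2$ principal minor of $\nu$. Consequently, $\bar\nu=\max_{\alpha,\beta}|\nu_{\alpha\beta}|$ satisfies

$$\mathbb E\,\bar\nu\le kn\cdot2\pi\phi+\big((kn)^2(2\pi\phi)^2\big)^{1/2}=4\pi\phi kn.$$

The matrix $(\langle\xi_\alpha,R\xi_\beta\rangle)_{\alpha,\beta}$ has norm at most $\bar\nu\sum_\alpha\|\xi_\alpha\|^2\le\bar\nu\max(k,n)\|w^*\|^2$. By (17) and Markov's inequality, with probability at least $1-\delta$ either $K\notin\Omega$ or

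$$\|\Pi R\|\le4\pi\chi^2\phi\,kn\max(k,n)/\delta.\tag{19}$$

*Step 2: the direction $w^*$.* Put $Q(a,d)=\langle d,Ka\rangle$, and suppose $|Q(v)|\le s\|v\|$ with $s\ge0$. For $v_0=v-\Pi v$ we have

$$|Q(v_0)|=\|K\|\,\|v_0\|^2/\chi,\qquad|Q(v)-Q(v_0)|\le\|K\|\,\|\Pi v\|\,\|v\|.$$

Since $\|v\|^2\le\|v_0\|^2+\|\Pi v\|\,\|v\|$ and $\chi\ge2$, it follows that

$$\|v\|\le\chi\big(s/\|K\|+\tfrac32\|\Pi v\|\big).\tag{20}$$

With (18), this gives $\|R\|\le\chi(1/\|K\|+\frac32\|\Pi R\|)$.

Now take $(A,B)\in\mathcal J(z^*)$ in Lemma 3 and put $v'=(a^+,-d^+)$. We have $\langle\Phi v^+,H\rangle=-\langle v',S_Hw^*\rangle$ and $E(A,B)=0$, so (14) gives $\|\Pi v'\|\le\|R\|\,\|r\|$. By (13), we may apply (20) to $v'$ with $s=\|r\|$. Using (19) and $9\pi<29$,

$$\|v^+\|\le\big(2\chi^2/\|K\|+\tfrac94\chi^2\|\Pi R\|\big)\|r\|\le\Lambda\|r\|.$$

Hence $\|v^+\|_M\le\Lambda\|M\|\,\|v-v^+\|_M$. Together with (13) and $\|M\|\le1/\sigma+1/\tau$, this proves (16). □

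## III. Examples

### A. Speech dequantization

The model trained in [1] is

$$\min_y\|Ky\|_1\quad\text{s.t.}\quad\|y-x\|_\infty\le\eta/2.$$

It is semialgebraic and always has a saddle point. Neither $G$ nor $F^*$ is strongly convex. Let $k\ge n$ and let $K$ be injective. If $\|x\|_\infty\le\eta/2$, the solution is zero for all such $K$. Otherwise $\langle\psi^*,Ky^*\rangle=\|Ky^*\|_1>0$, so $K\in\mathcal K$.

For each such $x$, Theorem 4 proves (6) on an open set of matrices of full measure. For the squared loss it gives

$$\|\Gamma^L-\nabla\mathcal L(K)\|\le C\lambda^L,\qquad\|\Gamma^{L,b}-\nabla\mathcal L(K)\|\le C(\kappa^b+\lambda^L).$$

Quantized frames take finitely many values, so one exceptional set serves all of them. A statement for almost every $x$ would not apply to such data. Since $\|\psi^*\|_\infty\le1$, Theorem 5 applies with

$$\chi\le\operatorname{cond}(K)\Big(\|x\|+\frac{\sqrt n\,\eta}2+\frac{k}{\|x\|_\infty-\eta/2}\Big).$$

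### B. The exceptional set is needed even under (6)

Let $k=n=1$, let $F$ be the indicator function of $\{1\}$, and put

$$g(y)=-y+\tfrac14\min(y-1,0)^2,\qquad x=\sqrt2,\qquad\tau=1,\qquad\sigma=\tfrac12,\qquad\ell(y)=y.$$

At $K=1$ the unique saddle point is $(1,1)$. Writing $z^l=z_P^l$, we have $y^l=1+A_lz^l$, where $A_l=1$ for $z^l>0$ and $A_l=\frac23$ for $z^l<0$. Neither $U(1,1)$ nor $U(\frac23,1)$ has a nonzero fixed point, so (6) holds by (13).

For general $K$ and $l\ge1$, (3) gives

$$z^{l+1}-z^l=y^l-y^{l-1}-\tfrac12K\big(K(2y^l-y^{l-1})-1\big).\tag{21}$$

At $K=1$ we have $z^1=(\sqrt2+1)/2$, $z^2=1$ and $z^{l+1}=z^l-\frac12A_{l-1}z^{l-1}$ for $l\ge2$. Consecutive terms stay linearly independent over $\mathbb Q$. Hence $z^l\ne0$, and $\Gamma^l$ is the ordinary derivative of $y^l$. For either constant value of $A_l$, the recursion has nonreal characteristic roots. Thus $z^l$ changes sign infinitely often.

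Differentiating (21) at $K=1$ yields

$$\Gamma^{l+1}/A_{l+1}-\Gamma^l/A_l=-\tfrac12(\Gamma^{l-1}+1)+o(1).$$

If $\Gamma^l$ converged, boundedness of $\Gamma^l/A_l$ would force the limit $-1$. Then $1/A_{l+1}-1/A_l\to0$, which is false. So $\Gamma^L$ has no limit although (6) holds, and [1, Thm. 2] needs an additional hypothesis.

### C. The conditions on the saddle point

A nonzero primal solution alone is not enough. Take $G=0$, $F(q)=\frac12(q-1)^2$, $K\in\mathbb R^{1\times2}\setminus\{0\}$ and a nonzero linear loss. Then $\psi^*=0$, and (4) gives $\delta_P^l\in\nabla\ell+\operatorname{ran}K^\top$. Thus (6) fails for almost every $K$.

For arbitrary convex functions, $\mathcal K$ cannot be replaced by $\mathcal K_0$ in Theorem 4(a). The function $f(t)=\sum_{j\ge0}2^{-j}\cos(2^jt)$ is nowhere differentiable [24]. It is $\frac12$-Hölder and satisfies $|f(t+h)+f(t-h)-2f(t)|\le C|h|$ [25]. For small $\epsilon>0$ and $t\in[0,1]$, put $r=1+\epsilon f$ and

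$$y(t)=r(t)(1,t),\qquad p(t)=(1+t)r(t)(-t,1),\qquad\varphi(t)=\int_0^t(1+u)r(u)^2\,du.$$

For $t<s$, expand $r$ about its value at the midpoint and use the two estimates on $f$. This gives

$$\frac{\varphi(s)-\varphi(t)}{s-t}=\Big(1+\frac{s+t}2\Big)r(s)r(t)+O\big(\epsilon(s-t)\big).$$

For small $\epsilon$, the quotient lies strictly between $(1+t)r(s)r(t)$ and $(1+s)r(s)r(t)$. Hence $\varphi(s)>\varphi(t)+\langle p(t),y(s)\rangle$ whenever $s\ne t$.

Let $g$ be the lower boundary of the compact convex hull of the points $(y(s),\varphi(s))$, extended by $\infty$. Then $g\ge\varphi(t)+\langle p(t),\cdot\rangle$, with equality only at $y(t)$. Let $F$ be the indicator function of $\{0\}$. On the open set of matrices $K=\mu(-t,1)$ with $\mu>0$ and $0<t<1$, the unique solution is $y(t)$, and $-(1+t)r(t)/\mu\ne0$ is a dual solution. All these matrices lie in $\mathcal K_0$. Yet for $\ell(y)=y_1$, the objective $\mathcal L(K)=r(t)$ is differentiable at none of them.

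## IV. Conclusion

The geometric decay assumed in [1] is a generic property of the learned operator, apart from instances with a vanishing coupling term. Full and truncated backpropagation then recover the true bilevel gradient without smoothing or strong convexity. For random operators, the decay rate obeys an explicit polynomial bound. The prefactors in Theorem 4 remain dependent on the instance. Our genericity statement concerns unstructured matrices, and its analogue within subspaces such as convolution operators is left open.
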